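# Tight Bounds on the Discretization Error of Shortest-Path Delays in Undirected and Acyclic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many routing algorithms round link delays to integers. Random rounding makes the errors cancel along a fixed path, but a shortest-path computation seeks out the links that were rounded down, and its error can grow linearly with the number $n$ of nodes. We determine how much cancellation can survive this optimization. In every undirected or acyclic network with nonnegative delays, each link delay can be rounded up or down so that all least delays change by $O(\sqrt n\log^{5.5}n)$. The exponent $1/2$ is optimal for both classes. Some undirected networks force error $\Omega(\sqrt n/\log^2 n)$ even if the links may receive arbitrary nonnegative integers. Directed cycles make the problem harder: in some directed networks, every up-or-down rounding has error $\Omega(n^{2/3})$.

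## I. INTRODUCTION

Discretization is the standard tool of delay-sensitive routing. The link delays are scaled and rounded, and the integer problem is solved in place of the real one [1], [2]. The finer the scale, the larger the integers, so one wants to know how small the accumulated rounding error can be made.

Chen, Song and Sahni [3] proposed to let the errors cancel. They round each link up or down at random and show that the error of a fixed path with $L$ links has mean zero and standard deviation $O(\sqrt L)$. The path that a router uses, however, is chosen after the rounding. Faster approximation algorithms for constrained shortest paths have since been found [4], [5], but the question behind this proposal remains: can the errors be made to cancel in the *least* delays, for all pairs of nodes at once?

Several related problems have been studied. Funke and Storandt [6] gave an integer program and a heuristic for rounding road networks. Haverkort, Kübel and Langetepe [7] observed that trees can be rounded with error below 2, and proved that deciding whether all shortest paths can be kept within a given error is NP-hard. Bodwin et al. [8] showed that the worst-case hereditary discrepancy of unique shortest paths in undirected graphs is $\tilde\Theta(n^{1/4})$. This gives a lower bound of $\tilde\Omega(n^{1/4})$ for our question. Their upper bound controls the paths that were shortest before rounding, but does not prevent other paths from becoming much shorter. To our knowledge, no $o(n)$ bound on the change in distances was known for general undirected networks.

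In this paper we show that the answer is $\tilde\Theta(\sqrt n)$ for undirected networks and for directed acyclic networks with nonnegative delays. We give two techniques for these networks. *Segment discretization* (Theorem 1) has error $O(\sqrt n)$, but may move a link delay by almost 3. *Coupled rounding* (Theorem 2) is the main result. It uses only floors and ceilings, as in [3], and has error $O(\sqrt n\log^{5.5}n)$.

Theorems 3 and 4 give the matching lower bounds, and the stronger bound $\Omega(n^{2/3})$ for floor-or-ceiling rounding of directed networks with cycles. These results concern least delays without a cost constraint. With a cost constraint, linear error can be unavoidable (Theorem 5).

## II. PROBLEM DEFINITION AND KNOWN DISCRETIZATION BOUNDS

A network is a simple graph $G=(V,E)$ with $n\ge2$ nodes, undirected or directed. *Acyclic* means directed without directed cycles. A delay vector is $x\in\mathbb R_{\ge0}^E$, measured in units of the discretization step. For a walk $P$, let $x(P)$ be the sum of its link delays, counted with multiplicity.

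Let $D_x(u,v)$ be the least delay from $u$ to $v$. A simple path attaining it is *$x$-shortest*. We consider only pairs with $v$ reachable from $u$. The error between two delay vectors is
$$\operatorname{err}(x,y)=\max_{u,v}|D_x(u,v)-D_y(u,v)|.$$
It satisfies the triangle inequality.

A vector $y$ is a *partial rounding* of $x$ if $\lfloor x(e)\rfloor\le y(e)\le\lceil x(e)\rceil$ for every link $e$. It is a *rounding* if it is also integral. A link whose delay is not an integer is *fractional*. A partial rounding leaves integral links unchanged, and a partial rounding of $y$ is again a partial rounding of $x$.

Rounding all links up, or all links down, has error less than $n$. On a path whose delays are all $1/2$, this error is linear. Independent random rounding is no better in the worst case. Take $k$ stages in series, each with two branches of delay $1/2$, carried by one link per branch. After rounding, the better branch has expected delay $1/4$, so the least delay drops by $k/4$ in expectation.

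## III. SEGMENT DISCRETIZATION

The first technique balances the errors along a few long paths and charges a toll for leaving them. It uses a greedy path cover in the style of [8], [9], and the branching count of Coppersmith and Elkin [10].

Let $G$ be undirected or acyclic. Break ties by a sufficiently small generic positive perturbation, which selects one $x$-shortest path $Q_{uv}$ for each pair. Two selected paths that meet do so in a common subpath.

**Lemma 1.** *There are selected paths $P_1,\dots,P_q$ with $q<\sqrt n$ whose union $H$ has at most $2n$ links, such that every $Q_{uv}$ has fewer than $2\sqrt n$ links outside $H$.*

*Proof.* Repeatedly add a selected path that has at least $2\sqrt n$ new links. A new link of $P_i$ leads either to a new node or to the first node of $P_i\cap P_j$ for some $j<i$. After $q$ steps, therefore,
$$2q\sqrt n\le |H|\le n+q^2/2.$$
This fails for $q=\lceil\sqrt n\rceil$, so the process stops earlier. ∎

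Call a node a *junction* if it is an end of some $P_i$ or of some nonempty $P_i\cap P_j$. At any other node of $H$, all the $P_i$ through it use the same two links. The junctions thus cut $H$ into paths, called *segments*.

Define $z$ on each segment so that every prefix $S$ has $z(S)=\lceil x(S)\rceil$. Outside $H$, put $z(e)=\lceil x(e)\rceil+2$.

**Theorem 1.** *In an undirected or acyclic network, $z$ is a nonnegative integer vector with $|z(e)-x(e)|<3$ for all links. Every simple path $P$ has $z(P)>x(P)-2$, and $\operatorname{err}(x,z)\le10\sqrt n+1$.*

*Proof.* The error $z-x$ lies in $[0,1)$ on a whole segment, in $(-1,1)$ on a subpath of a segment, and in $[2,3)$ on a link outside $H$.

A maximal stretch of $P$ inside $H$ consists of whole segments and at most two partial ones, so its error exceeds $-2$. Consecutive stretches are separated by a link outside $H$. Hence $z(P)>x(P)-2$.

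Every junction on $Q_{uv}$ is an end of some $Q_{uv}\cap P_i$. Otherwise, all the $P_i$ through it would use the two links of $Q_{uv}$ there. So $Q_{uv}$ contains at most $2q$ junctions. It therefore consists of fewer than $2\sqrt n$ outside links and at most $4\sqrt n+1$ subpaths of segments. Its error is at most $10\sqrt n+1$. ∎

For rational delays, this construction takes polynomial time.

## IV. COUPLED ROUNDING

A true rounding cannot charge a toll, because integral links cannot move. A path may use such links to collect negative errors from many segments.

Our second technique shifts delay between neighboring fractional links, as in pipage rounding [11], until shortest paths block further movement. We show that blocking paths are useful in one of two ways. They may let all traffic avoid many fractional links, which can then be rounded up. Otherwise, almost all the links can be covered by half as many shortest paths as before, and this cannot happen often.

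Throughout this section, $G$ is undirected or acyclic and $\ell=14\lceil\log_2n\rceil$.

**Lemma 2.** *Let $P_1,\dots,P_s$ be $x$-shortest paths and let $Q$ be a walk. There is a walk $Q'$ with the same ends and $x(Q')\le x(Q)$ that consists of at most $2s+1$ pieces of two kinds:*

- *non-overlapping stretches of $Q$ with no link of any $P_i$;*
- *subpaths of some $P_i$ with no link of $P_1,\dots,P_{i-1}$.*

*Proof.* For $i=s,s-1,\dots,1$, find the first and last node of the current walk that lie on $P_i$, if any. Replace the portion between them by the subpath of $P_i$. In an acyclic network, the two nodes occur in the same order on $P_i$. The step does not increase the delay, adds at most two pieces, and leaves no link of $P_i$ in the older pieces. ∎

Suppose that a set $F$ of links is covered by $x$-shortest paths $P_1,\dots,P_q$, with $q\ge1$. The *chain* $C_j$ lists, in order along $P_j$, the links of $F$ that lie on $P_j$ and on no earlier path.

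A *track* is either a walk with no link of $F$, or a subpath of some $P_j$ whose links in $F$ all belong to $C_j$. These links are then consecutive in $C_j$. By Lemma 2, every pair $u,v$ has a walk of delay $D_x(u,v)$ made of at most $2q+1$ tracks. Fix one and call it the *route* of the pair.

**Lemma 3.** *Cut the chains into blocks of at most $w$ consecutive links. Let $y$ be a delay vector under which the route of each pair $u,v$ has delay at most $D_x(u,v)+6q$. Let $R_1,\dots,R_s$ be $y$-shortest paths. Let $Z\subseteq F$ consist of links that lie on no $R_i$, but whose blocks contain a link of some $R_i$. Rounding up the links of $Z$ in $y$ gives a vector $y^+$ with*
$$D_y\le D_{y^+}\le D_x+6q+4w(q+s+1).$$

*Proof.* Apply Lemma 2 to a route, using $y$ and $R_1,\dots,R_s$. The new pieces avoid $Z$. The surviving stretches of the route form at most $2q+2s+2$ tracks, none of which has a link of any $R_i$.

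Such a track cannot contain a whole block that meets $Z$, and it contains part of at most two further blocks. It therefore has at most $2w$ links of $Z$. Each of these increases by less than 1. ∎

The next lemma produces the blocking paths. For nonnegative path weights $\mu$, write $|\mu|$ for their sum.

**Lemma 4.** *Let $a_1,\dots,a_k\in\mathbb R^E$ and $b_1,\dots,b_k\ge0$. Suppose that $x-\sum t_ia_i\ge0$ whenever $0\le t_i\le b_i$ for all $i$. For every $\Delta>0$ there are such numbers $t_i$, and weights $\mu\ge0$ on the shortest paths of $y=x-\sum t_ia_i$, with*
$$D_y\ge D_x-\Delta,\qquad |\mu|\le\frac1\Delta\sum_i b_i,\qquad \sum_R\mu(R)\,a_i(R)\ge1\ \text{ whenever }t_i<b_i.$$

*Proof.* Maximize $\sum t_i$ subject to $0\le t_i\le b_i$ and, for every simple path $R$ with ends $u,v$,
$$\sum_i t_ia_i(R)\le x(R)-D_x(u,v)+\Delta .$$
This linear program is feasible and bounded. Let $\mu(R)$ be optimal dual multipliers of the path constraints.

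Each right-hand side is at least $\Delta$, so strong duality gives $\Delta|\mu|\le\sum t_i\le\sum b_i$. If $t_i<b_i$, the multiplier of that upper bound is zero, and dual feasibility gives the last inequality. If $\mu(R)>0$, its constraint is tight. Then $y(R)=D_x(u,v)-\Delta\le D_y(u,v)$, so $R$ is $y$-shortest. ∎

**Lemma 5.** *Let $F$ be a set of $N$ fractional links of $x$, where $10^7\ell^3\le N\le2n$. Suppose that $F$ is covered by $q\le2\sqrt N$ $x$-shortest paths. Then $x$ has a partial rounding $x^*$ with $\operatorname{err}(x,x^*)=O(\ell^{3/2}\sqrt N)$ for which one of the following holds.*

*(a) At least $N/(128\ell^3)$ links of $F$ are integral in $x^*$.*

*(b) At least $(1-7/\ell)N$ links of $F$ are fractional in $x^*$ and are covered by at most $\lfloor q/2\rfloor$ $x^*$-shortest paths.*

*Proof.* Let $P_1,\dots,P_q$ be the covering paths. Put
$$\Delta=\ell^{3/2}\sqrt N,\qquad \eta=\frac{q\Delta}{\ell N},\qquad w=2\lceil800\Delta/q\rceil .$$
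The hypotheses give $6q\le\Delta$, $\;q\le N/\ell$, and $1600\Delta\le qw\le1602\Delta\le N$.

*Step 1: shifting delay inside couples.* Divide each chain, from its beginning, into *couples* of consecutive links. At most $q$ links are left over. Name the links of couple $i$ as $e_i,f_i$, so that $e_i$ lies on at least as many of $P_1,\dots,P_q$ as $f_i$ does.

Apply Lemma 4 with $a_i=\mathbf 1_{e_i}-\mathbf 1_{f_i}$, where $b_i<1$ is the first value of $t_i$ at which one of the two links becomes integral. We obtain a partial rounding $y$ with $D_y\ge D_x-\Delta$, and weights with $|\mu|\le N/\Delta$.

A track splits at most two couples. So the route $Q$ of any pair $u,v$ satisfies
$$y(Q)\le D_x(u,v)+2(2q+1)\le D_x(u,v)+6q. \tag{1}$$
The naming of $e_i$ and $f_i$ gives
$$\sum_jy(P_j)\le\sum_jx(P_j). \tag{2}$$
If both links of couple $i$ are fractional in $y$, then $t_i<b_i$, and hence
$$\mu\{R: e_i\in R,\ f_i\notin R\}\ge1. \tag{3}$$

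*Step 2: looking for a smaller cover.* Apply Lemma 4 to $y$, with the same $\Delta$, using $a_e=\mathbf 1_e$ and $b_e=\min\{\eta,\ y(e)-\lfloor y(e)\rfloor\}$ for $e\in F$. We obtain a partial rounding $z\le y$ with $D_z\ge D_x-2\Delta$, and weights $\nu$ with $|\nu|\le\eta N/\Delta=q/\ell$. Inequality (1) also holds for $z$. Thus both $y$ and $z$ have error at most $2\Delta$ from $x$.

Every link with $t_e<b_e$ lies on paths of total $\nu$-weight at least 1. If there is such a link, then $q\ge\ell$. In that case, draw $\lfloor q/2\rfloor\ge q/3$ paths independently in proportion to $\nu$. Each such link is missed with probability at most $\exp(-\ell/3)<1/N$.

Hence at most $\lfloor q/2\rfloor$ $z$-shortest paths cover all these links. Let $U$ be their union. A link of $F$ that is fractional in $z$ and lies outside $U$ has $z(e)=y(e)-\eta$.

Call a couple *finished* if one of its links is integral in $z$. Call an unfinished couple *covered*, *split* or *free* according as two, one or none of its links lie in $U$.

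- If at least $N/\ell$ couples are finished, then $x^*=z$ satisfies (a).
- If at least $N/\ell$ couples are split, round up their links outside $U$ in $z$. This gives (a). Lemma 3 bounds the error by $O(\Delta)$, taking the couples and the leftover links as blocks.
- If the finished, split and free couples each number fewer than $N/\ell$, then all but $q+6N/\ell\le7N/\ell$ links of $F$ belong to covered couples. So $x^*=z$ satisfies (b).

We may therefore assume that at least $N/\ell$ couples are free. Let $T$ consist of their links $f_i$. Inequality (3) applies to each free couple.

Write $|W|_T$ for the number of times a walk $W$ uses a link of $T$. Since $z\le y$, with $z=y-\eta$ on $T$, every walk $W$ from $u$ to $v$ satisfies
$$\eta\,|W|_T\le y(W)-z(W)\le y(W)-D_x(u,v)+2\Delta. \tag{4}$$
In particular, by (1), a $y$-shortest path has at most $3\Delta/\eta=3\ell N/q$ links of $T$. From here on we work with $y$.

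*Step 3: finding avoidable links.* Cut each chain, from its beginning, into blocks of $w$ links, the last possibly shorter. Since $w$ is even, no couple is cut. There are at most $N/w+q\le2N/w$ blocks.

Call $f\in T$ *enclosed* if some $y$-shortest path avoids $f$ but contains links of the block of $f$ both before and after $f$. Otherwise call $f$ *exposed*. One of the two kinds has at least $N/(2\ell)$ links.

*Case 1: at least $N/(2\ell)$ links are exposed.* Suppose a $y$-shortest path $R$ contains $e_i$ and avoids an exposed link $f_i$. Within their block, $f_i$ then comes immediately before the first link of $R$ or immediately after the last. For each $R$, this happens at most twice per block. By (3), a block with $k$ exposed links therefore shares a link with paths of total $\mu$-weight at least $k/2$.

Call a block *rich* if it has at least $w/(8\ell)$ exposed links. The other blocks hold at most $N/(4\ell)$ exposed links, so the rich blocks hold at least $N/(4\ell)$. Each rich block is met by weight at least $w/(16\ell)$. In particular, $16\ell|\mu|/w\ge1$. Draw
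$$s=\lceil16\ell|\mu|/w\rceil\le\frac{32\ell N}{\Delta w}$$
paths independently in proportion to $\mu$. Each rich block is met with probability at least $1-\exp(-1)>1/2$. Fix an outcome in which the blocks that are met hold at least $N/(8\ell)$ exposed links.

The number of links of $T$ on the drawn paths is at most
$$s\cdot\frac{3\ell N}{q}\le\frac{96\ell^2N^2}{1600\Delta^2}\le\frac{N}{16\ell}.$$
So at least $N/(16\ell)$ links qualify for the set $Z$ of Lemma 3. Rounding them up in $y$ gives (a). The error is $O(\Delta+wq+ws)=O(\Delta)$.

*Case 2: at least $N/(2\ell)$ links are enclosed.* For an enclosed link $f\in C_j$, take a path $R$ as in the definition. Let $e,e'$ be the links of the block that lie on $R$ and are nearest to $f$ on either side. The part of $P_j$ strictly between $e$ and $e'$ is a *span*. Its *members* are its links in $T\cap C_j$.

Both end nodes of the span lie on $R$, in the same order if $G$ is acyclic. The subpath of $R$ between them is the *bypass* of the span. Under $y$, the bypass is no longer than the span. A span has at most $w$ members, and none lies on its own bypass.

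On each $P_j$, take a minimal subfamily of its spans with the same union. Ordered along $P_j$, these spans fall alternately into two classes, each consisting of link-disjoint spans. Keep the class with more members. The kept spans have at least $N/(4\ell)$ members in total, and no link is a member of two of them.

Replace the kept spans of $P_j$ by their bypasses. This gives a walk $W_j$ with $y(W_j)\le y(P_j)$. Since $P_j$ is $x$-shortest, (4) and (2) give
$$\sum_j|W_j|_T\le\frac1\eta\sum_j\bigl(y(P_j)-x(P_j)+2\Delta\bigr)\le\frac{2q\Delta}{\eta}=2\ell N. \tag{5}$$

Select each kept span independently with probability $p=1/(16\ell^2)$. Let $Z$ consist of the members of selected spans that lie on no bypass of a selected span. By (5), there are at most $2\ell N$ incidences between members and bypasses, and each involves two different spans. Therefore
$$\mathbb E|Z|\ge p\,\frac{N}{4\ell}-p^2\cdot2\ell N=\frac{N}{128\ell^3}.$$
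Fix an outcome at least this large.

Consider any route. In each of its tracks along a path $P_j$, replace every selected span of $P_j$ contained in the track by its bypass. The $y$-delay does not increase, and the bypasses avoid $Z$. A remaining link of $Z$ is a member of a selected span that overlaps the track without being contained in it. Each track has at most two such spans.

The new walk thus uses at most $2w(2q+1)=O(\Delta)$ links of $Z$. By (1), rounding up $Z$ in $y$ gives (a) with error $O(\Delta)$. ∎

The complete procedure follows. Each step replaces $x$ by a partial rounding.

```
CoupledRound(G, x)
1. round up every link outside the subgraph H of Lemma 1
2. while the number N0 of fractional links is at least 4·10^7·ℓ^3 do
3.    as long as possible, choose a shortest path with at least √N0
         fractional links not on the paths chosen before in this line
4.    F := the fractional links on the chosen paths
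5.    if |F| < N0/2 then round up the fractional links outside F
6.    else apply Lemma 5 until outcome (a) occurs; after outcome (b),
         continue with the links and paths that it provides
7. round up the remaining fractional links
```

**Theorem 2.** *In every undirected or acyclic network on $n$ nodes, every nonnegative delay vector $x$ has a rounding $z$ with $\operatorname{err}(x,z)=O(\sqrt n\log^{5.5}n)$.*

*Proof.* Line 1 costs error at most $2\sqrt n$ and leaves at most $2n$ fractional links. Line 7 costs $O(\ell^3)$.

Consider one pass of the loop. Line 3 chooses $q\le\sqrt{N_0}$ paths. Afterwards, every shortest path has fewer than $\sqrt{N_0}$ fractional links outside $F$, so line 5 costs at most $\sqrt{N_0}$.

In line 6, outcome (b) at least halves $q$, and it is impossible when $q=1$. It thus occurs at most $\log_2n$ times. Since $(1-7/\ell)^{\log_2n}\ge1/2$, we have $|F|\ge N_0/4$ throughout. The hypotheses of Lemma 5 therefore remain true.

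So a pass costs $O(\ell^{5/2}\sqrt{N_0})$ and makes at least $N_0/(512\ell^3)$ more links integral. The values $\sqrt{N_0}$ decrease geometrically, and their sum over all passes is $O(\ell^3\sqrt n)$. The total error is $O(\ell^{11/2}\sqrt n)$. ∎

In the notation of [3], the discretization step is $r/\lambda$ for a delay requirement $r$. For undirected and acyclic networks, Theorem 2 shows that $\lambda=\tilde O(\sqrt n/\varepsilon)$ suffices to preserve all least delays within $\varepsilon r$. We state it as an existence theorem and do not analyze the running time.

## V. ANALYSIS OF THE WORST CASE

Our first two lower bounds replace each node of a *host* graph by a small gadget that cannot be discretized exactly. A few long shortest paths then collect the errors of all the gadgets.

One host is a layered grid with convex slopes, of the kind familiar from distance preservers [10]. The grid $\Gamma(k,\rho)$ has nodes $(i,j)$ with $1\le i\le k$ and $1\le j\le\rho k$. For each *slope* $s\in\{0,\dots,\rho-1\}$, a link of length $k\rho^2+s^2$ joins $(i,j)$ to $(i+1,j+s)$ whenever both nodes exist.

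**Lemma 6.** *A left-to-right path in $\Gamma(k,\rho)$ that uses only slopes $s$ and $s+1$ is shortest, even if the links are undirected. Every shortest walk with the same ends runs left to right and has the same number of links of each slope.*

*Proof.* A walk with a backward step has at least two extra links. They cost more than all the terms $s^2$ on the given path. Among left-to-right walks, the number and the sum of the slopes are fixed. The sum of their squares is least exactly when they differ by at most one. ∎

In particular, a straight path is the unique shortest walk between its ends.

### A. Undirected Networks

The gadget iterates the classical rigidity of the metric of $K_{2,3}$ [12]. For $i=1,\dots,t$, take a copy of $K_{2,3}$ with sides $\{p_i,q_i\}$ and $\{c_i^1,c_i^2,c_i^3\}$ and all delays $2^{i-2}$. For $i\ge2$, identify $p_i$ with $q_{i-1}$ and $c_i^1$ with $p_{i-1}$.

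Each gluing identifies two pairs of nodes that are the same distance apart, so it changes no distance on either side. The gadget has $3t+2$ nodes, and the distance from $p_t$ to $q_t$ is $2^{t-1}$.

A *test* is a two-link path $u,v,u'$ inside one copy of $K_{2,3}$. There are $9t$ tests, and each is a shortest path. Given any delays on the gadget, with distances $\delta$, the *defect* of a test is
$$\delta(u,v)+\delta(v,u')-\delta(u,u')\ge0.$$

**Lemma 7.** *Under nonnegative integer delays, either some test has defect at least 1, or $\delta(p_t,q_t)$ differs from $2^{t-1}$ by at least $2^{t-1}$.*

*Proof.* Suppose all defects vanish. In copy $i$, put $\alpha_j=\delta(p_i,c_i^j)$ and $\beta_j=\delta(q_i,c_i^j)$. Then $\alpha_j+\alpha_{j'}=\beta_j+\beta_{j'}$ for all three pairs $j\ne j'$, which forces $\alpha_j=\beta_j$. Hence $\delta(p_i,q_i)=2\delta(p_i,c_i^1)$. For $i\ge2$, this equals $2\delta(p_{i-1},q_{i-1})$. So $\delta(p_t,q_t)$ is a multiple of $2^t$. ∎

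**Theorem 3.** *There are arbitrarily large undirected networks with delays $x$ such that every $z\in\mathbb Z_{\ge0}^E$ has $\operatorname{err}(x,z)=\Omega(\sqrt n/\log^2n)$. For each constant $C$, there are also arbitrarily large undirected networks in which every such $z$ with $\|z-x\|_\infty\le C$ has $\operatorname{err}(x,z)=\Omega(\sqrt n)$.*

*Proof.* Let $k\ge4$, $t=\lceil\log_2k\rceil+2$ and $\rho=18t$. Replace every node of $\Gamma(k,\rho)$ by a gadget, so that $n=\rho k^2(3t+2)$. Give each test $u,v,u'$ its own two consecutive slopes $s,s+1$, and attach the grid links as follows.

- A link of slope $s$ joins $v$ in its left gadget to $u$ in its right gadget.
- A link of slope $s+1$ joins $u'$ in its left gadget to $v$ in its right gadget.

The delay of a grid link is $M$ times its length. Here $M>S+(n+1)k$, where $S$ is the total delay of all gadget links.

We may assume $\operatorname{err}(x,z)\le k$. Each grid link $g$ is $x$-shortest, so $z(g)\ge x(g)-k$. Consider two nodes whose gadgets are at grid distance $\Lambda$. Their $z$-distance is at most $M\Lambda+S+k$. A simple path between them that does not follow a shortest grid walk has $z$-delay at least $M(\Lambda+1)-nk$, which is larger.

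So shortest paths follow shortest grid walks, under both $z$ and $x$. In particular, distances within a gadget are attained inside it. Since $2^{t-1}>k$, Lemma 7 shows that every gadget has a test of defect at least 1 under $z$.

Fix a test $u,v,u'$ with slopes $s,s+1$. For a grid link $g$ of slope $s$, let $\tau_z(g)$ be $z(g)$ plus $\delta(u,v)$ in its right gadget. For slope $s+1$, let it be $z(g)$ plus $\delta(v,u')$ in its left gadget. Define $\tau_x$ in the same way.

Partition the links of these two slopes in two ways: into maximal straight lines, and into maximal left-to-right zigzags whose slopes alternate. At most $2\rho k$ grid nodes lack some link from the left, so each partition has at most $4\rho k$ paths. For such a path $\pi$, let $D_z(\pi)$ be the distance between the copies of $v$ in its first and last gadgets, and define $D_x(\pi)$ likewise.

For a straight line, Lemma 6 gives $D_z(\pi)=\tau_z(\pi)$ and $D_x(\pi)=\tau_x(\pi)$. For a zigzag, it gives $D_x(\pi)=\tau_x(\pi)$, because the test has no defect under $x$ and $\tau_x$ depends only on the slope.

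Under $z$, a zigzag that enters a gadget at $u$ and leaves at $u'$ can go directly between them. Thus $D_z(\pi)$ is at most $\tau_z(\pi)$ minus the defects of the test in those gadgets. The two partitions contain the same links, so
$$\sum_{\text{lines}}(D_z-D_x)(\pi)-\sum_{\text{zigzags}}(D_z-D_x)(\pi)\ \ge\sum_{\text{interior gadgets}}\text{defect of the test}.$$
Here a gadget is interior if it has all $2\rho$ grid links. There are at least $\rho(k-2)^2\ge\rho k^2/4$ interior gadgets.

Summing over the $\rho/2$ tests gives $4\rho^2k\cdot\operatorname{err}(x,z)\ge\rho k^2/4$. Hence
$$\operatorname{err}(x,z)\ge\frac{k}{16\rho}=\Omega(\sqrt n/\log^2n).$$

For the second statement, take instead a constant $t$ with $2^{t-1}>C(3t+2)$. Distances inside a gadget change by at most $C(3t+2)$, so Lemma 7 again gives a defect in every gadget. Now $\rho$ is constant and $n=\Theta(k^2)$. ∎

For undirected networks, the error in Theorem 1 is therefore optimal up to a constant factor among discretizations that move each link by a bounded amount.

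### B. Directed Networks

**Theorem 4.** *There are arbitrarily large acyclic networks in which every rounding has error $\Omega(\sqrt n)$. There are arbitrarily large directed networks in which every rounding has error $\Omega(n^{2/3})$.*

*Proof.* The gadget has nodes $u_1,v_1,u_2,v_2$, and an entrance $I_X$ and exit $O_X$ for each $X\in\{A,B,C\}$. Its links are:

- $u_1\to v_1$ and $u_2\to v_2$, with delays $\alpha=\beta=1/2$;
- $I_C\to O_C$, with delay 1;
- $v_1\to u_2$, $\;I_B\to u_2$, $\;v_1\to O_B$, and all $I_X\to u_1$ and $v_2\to O_X$, with delay 0.

The distances from $I_X$ to $O_X$ are
$$\delta_A=\alpha+\beta,\qquad\delta_B=\min\{\alpha,\beta\},\qquad\delta_C=\min\{\alpha+\beta,1\}.$$
The quantity $\delta_B+\delta_C-\delta_A$ equals $1/2$ before rounding and $0$ after every rounding.

Take a directed host with $h$ nodes and positive integer lengths. Suppose its links are partitioned into $\sigma$ paths, called *lines*, of classes $A,B,C$. Suppose also that each node lies on exactly one line of each class, and that each line is the unique shortest walk between its ends.

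Replace each host node by a gadget. A host link of class $X$ runs from $O_X$ in one gadget to $I_X$ in the next. Its delay is $M$ times its length, where the integer $M$ exceeds the total number of gadget links.

Both before and after rounding, the distance from the first entrance of a class-$X$ line to its last exit is $M$ times its length plus the sum of $\delta_X$ over its gadgets. Add the errors of the $B$- and $C$-lines and subtract those of the $A$-lines. The result is $-h/2$. So every rounding has error at least $h/(2\sigma)$, and $n=10h$.

For the acyclic bound, use $\Gamma(k,3)$ directed from left to right, with its maximal straight lines, including those of one node. Here $h=3k^2$ and $\sigma=O(k)$.

For the general bound, use the nodes $(a,b,c)\in\{1,\dots,k\}^3$ and put $K=k^2$. There are $3k$ lines.

- An $A$-line fixes $a$ and runs from $(a,k,1)$ to $(a,1,k)$. It uses steps $c\to c+1$ of length 1 and jumps $(a,b,k)\to(a,b-1,1)$ of length $K$.
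- A $B$-line fixes $b$ and runs from $(1,b,k)$ to $(k,b,1)$. It uses steps $c\to c-1$ of length 1 and jumps $(a,b,1)\to(a+1,b,k)$ of length $K^2$.
- A $C$-line fixes $c$ and runs from $(k,1,c)$ to $(1,k,c)$. It uses steps $b\to b+1$ of length $K$ and jumps $(a,k,c)\to(a-1,1,c)$ of length $K^2$.

We check uniqueness. Consider a walk with the ends of a given line and no greater length. Only $A$-jumps decrease $b$ without using a link of length $K^2$, which is longer than a whole $A$-line. Only $B$-jumps increase $a$, and only $C$-jumps decrease it. So in each class the walk needs $k-1$ jumps of that class.

For an $A$- or $B$-line, the remaining length is at most $k(k-1)<K$, so all other links are unit steps. The walk must cross the whole range of $c$ before the first jump, between consecutive jumps, and after the last. This uses up the remaining length and determines the walk.

For a $C$-line, the remaining length is at most $k(k-1)K<K^2$. In each of the $k$ planes of constant $a$, the walk must raise $b$ from 1 to $k$. This again uses up the remaining length and determines the walk.

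Thus $h=k^3$ and $\sigma=3k$, and the error is at least $k^2/6=\Omega(n^{2/3})$. ∎

### C. Networks with a Cost Constraint

The upper bounds do not extend to the trade-off between delay and cost.

**Theorem 5.** *There are arbitrarily large acyclic networks with link delays and fixed link costs that have the following property. For every assignment of nonnegative integer delays, there is a cost bound under which the least delay from the source to the destination changes by $\Omega(n)$.*

*Proof.* Take an even number $k$ of stages in series. Each has a fast branch of delay 0 and cost 1, and a slow branch of delay $1/2$ and cost 0. Under cost bound $k-j$, the least delay is $j/2$.

Let $\varphi(j)$ be the corresponding value under the integer delays. Let $\gamma_1\le\dots\le\gamma_k$ be the sorted differences between the integer delays of the slow and fast branches. Then $\varphi(j)-\varphi(j-1)=\max\{\gamma_j,0\}$.

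Either the first $k/2$ increments are all 0, or the last $k/2$ are all at least 1. So $\varphi(j)-j/2$ varies by at least $k/4$, and its absolute value is at least $k/8$ for some $j$. ∎

## VI. CONCLUSION

In undirected and acyclic networks, link rounding errors can be made to cancel in all least delays at once. The best worst-case error is $\sqrt n$, up to logarithmic factors. This is the rate that independent rounding gives for one fixed path, although independent rounding does not achieve it for least delays.

With a cost constraint, no single integer assignment of link delays achieves sublinear error for all cost bounds in the worst case. This supports the second proposal of [3], which discretizes path delays instead of link delays.

Two questions remain open. For general directed networks we have no sublinear upper bound, and the worst-case error of the best rounding lies between $\Omega(n^{2/3})$ and $O(n)$. We also do not know whether the logarithmic factors in Theorem 2 can be removed.
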